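# The Cost of Reaching the Characteristic Time in Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-confidence best arm identification in Lipschitz bandits with unit-variance Gaussian rewards. The arms form a finite set of diameter at most one in a normed space of fixed dimension $d$, and the means are 1-Lipschitz. Frank-Wolfe-based Sampling attains the optimal leading term $T^\star\log(1/\delta)$ for this task, but its guarantee carries an additive term exponential in the number of arms. We determine how small such a term can be. For every norm and every fixed $\gamma>0$, an expected $(1+\gamma)T^\star\log(1/\delta)+\tilde O((T^\star)^{(d+1)/2})$ samples suffice, whatever the number of arms. For $d\ge2$ and in the worst case over arm sets, the exponent $(d+1)/2$ cannot be lowered for any norm, even if $1+\gamma$ is replaced by a large constant. At moderate confidence the norm matters. For $d\ge2$ and $\delta\le1/16$, the minimax sample complexity over instances with $T^\star\le T$ is $T\log(1/\delta)+T^{(d+1)/2}$ for the sup norm and $T\log(1/\delta)+T^{(d+3)/4}\sqrt{\log(1/\delta)}$ for the Euclidean norm, up to powers of $\log T$.

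## 1 Introduction

In best arm identification (BAI) with fixed confidence, a learner samples $K$ arms with unknown means $\boldsymbol\mu\in\Lambda$, stops at a time $\tau$, and names an arm. Her strategy is $\delta$-PAC if, on every instance of $\Lambda$, it stops almost surely and misses the best arm $i^\star(\boldsymbol\mu)$ with probability at most $\delta$. For unit-variance Gaussian rewards, such a strategy obeys $\mathbb E_{\boldsymbol\mu}[\tau]\ge T^\star(\boldsymbol\mu)\,\mathrm{kl}(\delta,1-\delta)$ [9, 19], where

$$T^\star(\boldsymbol\mu)^{-1}=\max_{\boldsymbol\omega}\ \inf_{\boldsymbol\lambda\in\Lambda:\ i^\star(\boldsymbol\lambda)\ne i^\star(\boldsymbol\mu)}\ \sum_k\omega_k\frac{(\mu_k-\lambda_k)^2}{2}\tag{1}$$

and $\boldsymbol\omega$ ranges over probability vectors.

Wang, Tzeng and Proutiere [19] designed Frank-Wolfe-based Sampling (`FWS`) to match this bound as $\delta\to0$ for many structures $\Lambda$. Their new application was BAI in Lipschitz bandits, with arms in $\mathbb R^d$ under the sup norm. Here one poor arm rules out a whole ball of arms around it, so $T^\star$ can stay small while $K$ grows. The finite-confidence guarantee of `FWS` [19, Theorem 2] does not reflect this, since it contains an additive term $\Psi$ exponential in $K$. Its authors ask whether it can be sharpened for particular structures.

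The obstacle is that (1) assumes that the learner knows which arms are informative. She can find out by estimating all means on a fine net, for about $(T^\star)^{(d+2)/2}$ samples. We determine the worst-case price of this search.

**Contributions.** Throughout, the means are 1-Lipschitz, the arm set has diameter at most one, and constants depend on $d$.

1) For $d\ge2$ and every norm, a guarantee $A\,T^\star\log(1/\delta)+\Psi(T^\star)$ valid for all arm sets requires $\Psi(T)\gtrsim T^{(d+1)/2}/A$ for large $T$. This holds for all $\delta$-PAC strategies.

2) For every norm, we attain this exponent with $A$ arbitrarily close to one. The bound does not involve $K$.

3) For $d\ge2$ and $\delta\le1/16$, we find the minimax sample complexity given $T^\star\le T$, up to powers of $\log T$, for the sup norm and the Euclidean norm. In this sense the sup norm is the hardest of all norms and the Euclidean norm is the easiest.

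## 2 Related Work

Asymptotically optimal strategies for general structures include the game-based method of [8], `FWS` [19], and extensions of Track-and-Stop [9]. The finite-confidence bounds of [8, 19] grow with $K$, and these strategies begin by pulling every arm. It is known that $T^\star$ can miss the cost at moderate confidence [7, 18]. The closest result of this kind is due to Poiani, Jourdan, Kaufmann and Degenne [16]. In unimodal bandits, $T^\star$ involves only three arms, yet a hidden best arm forces a cost linear in $K$. In the instances on which our strategies are forced to be slow, the best arm is always the same. What is hidden is a poor arm that certifies it cheaply.

Lipschitz bandits have mostly been studied for regret [14, 15, 17]. For certified Lipschitz optimization without noise, Bachoc, Cesari and Gerchinovitz [3] characterize the number of evaluations up to a logarithm and a factor $(1-\mathrm{Lip}(f)/\ell)^d$, where $\ell$ is the known Lipschitz constant. This factor degenerates when $\ell$ is nearly tight, as it is in our hard instances. Zhao [20] determines the order of a characteristic time for noisy certified Lipschitz optimization, and gives an asymptotically optimal algorithm that first samples a whole grid. To our knowledge, neither the exponents obtained here nor their dependence on the norm were known.

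Several tools are borrowed. Separating exploration from verification goes back to [7, 12], and linear tests between convex sets are treated in [10]. Combining reweighting with hitting sets is standard in geometric covering [5]. Our lower bound places arms on two facing patches, as in Knapp's example from harmonic analysis. Approximate incidences between points and spheres are studied in [2], and by Fourier methods in [11]. Our incidence bound instead uses Agmon's weighted energy identity [1].

## 3 Preliminaries

### 3.1 Assumptions and properties of the characteristic time

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. We identify arms with their positions, which form a set $X\subset\mathbb R^d$ of $K\ge2$ points and diameter at most one. Arm $k$ yields $\mathcal N(\mu_k,1)$ rewards. As in [19, Appendix F], with the Lipschitz constant absorbed in the positions,

$$\Lambda=\{\boldsymbol\mu\in\mathbb R^X:\ \boldsymbol\mu\text{ has a unique maximizer and }|\mu_k-\mu_l|<\|k-l\|\text{ for }k\ne l\}.$$

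We write $L=\log(1/\delta)$. The letters $c,C$ denote positive constants that depend only on $d$. For $N\in\mathbb R_+^X$, the *mass* of $N$ is $\sum_kN_k$, and $\|v\|_N=(\sum_kN_kv_k^2)^{1/2}$.

Given a candidate best arm $i$, a challenger $j\neq i$ and a level $\theta\in\mathbb R$, let

$$I_k(j,\theta)=\big[\theta-\|k-j\|,\ \theta+\|k-i\|\big],\qquad m_k(j,\theta)=\mathrm{dist}(\mu_k,I_k(j,\theta)).$$

The next statement recasts the description of confusing parameters in [19, Appendix F]. Appendix A contains a proof.

**Proposition 1.** *Let $\boldsymbol\mu\in\Lambda$ and $i=i^\star(\boldsymbol\mu)$. Then $T^\star(\boldsymbol\mu)$ is the least mass of an $N$ with $\|m(j,\theta)\|_N\ge\sqrt2$ for all $j\ne i$ and $\theta\in\mathbb R$. Moreover, $T^\star(\boldsymbol\mu)\ge8/(\mu_i-\mu_j)^2>8$ for all $j\ne i$.*

### 3.2 Stopping and decision rules

Our strategies run in stages. A stage has a guess $T\ge8$ of $T^\star$ and a tolerance $\gamma\le1/100$. We write $\tilde O(f)$ for a quantity bounded by $Cf\cdot(\gamma^{-1}\log T)^C$. Put $\eta_0=\gamma/\sqrt T$, and let $Y\subset X$ be a maximal set with pairwise distances above $\eta_0$. Every arm is within $\eta_0$ of $Y$, and $\#Y\le(3/\eta_0)^d$.

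A *query* at $k\in Y$ with precision $\xi\le1$ has *cost* $\xi^{-2}$. Its answer $v$ is *accurate* if $|v-\mu_k|\le\xi$. From her queries $(l,\xi,v)$, the learner forms

$$\overline\mu_k=\min\,(v+\xi+\|k-l\|),\qquad\underline\mu_k=\max\,(v-\xi-\|k-l\|).$$

Both are 1-Lipschitz in $k$. If all answers are accurate, the box $B=\prod_{k\in Y}[\underline\mu_k,\overline\mu_k]$ contains $\boldsymbol\mu|_Y$. Let $\underline m_k(j,\theta)$ be the distance between the intervals $[\underline\mu_k,\overline\mu_k]$ and $I_k(j,\theta)$.

A *certificate* is a pair $(i,N)\in Y\times\mathbb R_+^Y$ such that no other arm of $X$ is within $\eta_0$ of $i$, and

$$\big\|(\underline m(j,\theta)-\eta_0)_+\big\|_N\ge\sqrt2\qquad\text{for all }j\in Y\setminus\{i\},\ \theta\in\mathbb R.\tag{2}$$

The learner can check these conditions from the answers. Once she holds a certificate, she draws fresh samples in proportion to $N$ and runs a test. She outputs $i$ if the test accepts, and otherwise increases $T$. Appendix C gives the details and proves the following reduction.

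**Proposition 2.** *Let $V,Q:[8,\infty)\to[1,\infty)$ be nondecreasing. Assume that, for some $a$ depending only on $d$, the functions $V(T)T^{-a}$ and $Q(T)T^{-a}$ are nonincreasing and $Q(T)\le(T/\gamma)^a$. Suppose that, whenever $T\ge T^\star(\boldsymbol\mu)$ and all answers are accurate, some procedure finds at cost at most $Q(T)$ a certificate with mass at most $V(T)$ and support of size at most $Q(T)$. Then there is a $\delta$-PAC strategy such that, for all $\boldsymbol\mu\in\Lambda$ and with $T'=(1+\gamma)T^\star(\boldsymbol\mu)$,*

$$\mathbb E_{\boldsymbol\mu}[\tau]\le(1+C\gamma)V(T')L+C\gamma^{-1}\log^2(T'/\gamma)\,\big(V(T')+Q(T')\big).$$

## 4 Lower Bounds and Matching Algorithms

### 4.1 Hiding the informative arm

**Theorem 1.** *Let $d\ge2$, $T\ge2^{13}$ and $\delta\le1/16$. For every norm, there is an arm set with $K\le CT^{(d-1)/2}$ on which every $\delta$-PAC strategy has an instance $\boldsymbol\mu\in\Lambda$ with $T^\star(\boldsymbol\mu)\le T$ and*

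$$\mathbb E_{\boldsymbol\mu}[\tau]\ge c\,\big(TL+T^{(d+3)/4}\sqrt L\big).$$

*For the sup norm, the same statement holds with the right-hand side $c\,(TL+T^{(d+1)/2})$.*

The proof is in Appendix B. It uses a patch $R$ of nearly optimal arms facing a patch $P$ of poor arms. One arm of $P$ is lowered just enough to rule out all of $R$. The learner must find it, for about $T\cdot\#P$ samples, or examine $R$ arm by arm, for about $TL\cdot\#R$ samples. The curvature of the unit sphere limits the product of the radii of the patches. The sup norm has flat faces and imposes no such limit.

**Corollary 1.** *Fix $d\ge2$, a norm, a constant $A\ge1$ and a nondecreasing function $\Psi$. Suppose that, for every arm set and every $\delta\le1/16$, some $\delta$-PAC strategy satisfies $\mathbb E_{\boldsymbol\mu}[\tau]\le A\,T^\star(\boldsymbol\mu)L+\Psi(T^\star(\boldsymbol\mu))$ on $\Lambda$. Then $\Psi(T)\ge cT^{(d+1)/2}/A$ for all large $T$.*

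*Proof.* Theorem 1 gives $\Psi(T)\ge cT^{(d+3)/4}\sqrt L-ATL$. Take $\sqrt L=cT^{(d-1)/4}/(2A)$. ∎

### 4.2 Algorithms and their sample complexity

**Theorem 2.** *For every $d\ge1$, every norm, every arm set of diameter at most one and all $\gamma,\delta\in(0,1)$, there is a $\delta$-PAC strategy such that, for all $\boldsymbol\mu\in\Lambda$,*

$$\mathbb E_{\boldsymbol\mu}[\tau]\le(1+\gamma)\,T^\star(\boldsymbol\mu)L+C\,T^\star(\boldsymbol\mu)^{(d+1)/2}\Big(\frac{\log T^\star(\boldsymbol\mu)}{\gamma}\Big)^C.$$

With $\gamma=1/\log(e+L)$, this strategy is asymptotically optimal as $\delta\to0$.

**Theorem 3.** *For the Euclidean norm, every $d\ge1$, every arm set of diameter at most one and every $\delta\le1/16$, there is a $\delta$-PAC strategy such that, for all $\boldsymbol\mu\in\Lambda$,*

$$\mathbb E_{\boldsymbol\mu}[\tau]\le C\big(\log T^\star(\boldsymbol\mu)\big)^C\Big(T^\star(\boldsymbol\mu)L+T^\star(\boldsymbol\mu)^{(d+3)/4}\sqrt L\Big).$$

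The proofs occupy Appendices D–F. They have three ingredients.

1. For a level $\theta$, the learner repeatedly halves the set of arms that might exceed $\theta$. A binary search over $\theta$ then isolates the best arm.
2. The quantity $\mu_k+\|k-j\|$ is nondecreasing along rays from $j$. Binary searches along $O(\xi^{-(d-1)})$ thin cones therefore reveal, to precision $\xi$, which arms rule out $j$. Doing this for a few representative challengers, and reweighting the challengers, yields a certificate of mass $(1+C\gamma)T$.
3. In the Euclidean case, the learner examines crowded regions directly and then queries only arms that might rule out many survivors. An energy estimate bounds the number of such queries that fail.

## 5 Examples

Let $\mathcal M(T,\delta)$ be the minimax value of $\mathbb E_{\boldsymbol\mu}[\tau]$ over $\delta$-PAC strategies and instances with $T^\star(\boldsymbol\mu)\le T$, for the worst arm set. Table 1 follows from Theorems 1–3 and Corollary 1.

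Table 1: Optimal orders for large $T$ and $\delta\le1/16$, up to powers of $\log T$.

| | $\mathcal M(T,\delta)$, Euclidean norm | $\mathcal M(T,\delta)$, sup norm | Additive term $\Psi$, any norm |
|---|---|---|---|
| $d=2$ | $TL+T^{5/4}\sqrt L$ | $TL+T^{3/2}$ | $T^{3/2}$ |
| $d=3$ | $TL+T^{3/2}\sqrt L$ | $TL+T^{2}$ | $T^{2}$ |

On the line, Theorem 2 shows that the additive term exceeds $T^\star$ only by logarithmic factors. In the plane with the sup norm, Theorem 1 uses $K=O(\sqrt T)$ arms and forces $cKT$ samples even at $\delta=1/16$. For every norm and $d\ge2$, the term $TL$ dominates $\mathcal M(T,\delta)$ only once $L$ reaches roughly $T^{(d-1)/2}$.

## 6 Conclusion

For Gaussian Lipschitz bandits on arm sets of diameter at most one, the exponential additive term in the guarantee of [19] can be replaced, with a different strategy, by $\tilde O((T^\star)^{(d+1)/2})$. For $d\ge2$, no strategy achieves a smaller exponent on all arm sets.

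Our lower bounds use specially placed arms, and we do not know the price of the search on regular grids. The minimax rate for intermediate norms, such as $\ell_p$ with $2<p<\infty$, is also open. We have not tried to match the low per-round computational cost of `FWS`.

## References

[1] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

[2] D. Aiger, H. Kaplan, M. Sharir. Output sensitive algorithms for approximate incidences and their applications. arXiv:2005.08193.

[3] F. Bachoc, T. Cesari, S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. NeurIPS, 2021.

[4] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[5] H. Brönnimann, M. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.*, 1995.

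[6] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[7] L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.

[8] R. Degenne, W. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. NeurIPS, 2019.

[9] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[10] A. Goldenshluger, A. Juditsky, A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Stat.*, 2015.

[11] A. Iosevich, H. Jorati, I. Łaba. Geometric incidence theorems via Fourier analysis. arXiv:0709.3786.

[12] Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.

[13] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[14] R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.

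[15] S. Magureanu, R. Combes, A. Proutiere. Lipschitz bandits: regret lower bounds and optimal algorithms. COLT, 2014.

[16] R. Poiani, M. Jourdan, E. Kaufmann, R. Degenne. Best-arm identification in unimodal bandits. AISTATS, 2025.

[17] M. Potfer, V. Perchet. Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748.

[18] M. Simchowitz, K. Jamieson, B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.

[19] P.-A. Wang, R.-C. Tzeng, A. Proutiere. Fast pure exploration via Frank-Wolfe. NeurIPS, 2021.

[20] R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.

## A Proof of Proposition 1

Let $\mathcal C_j$ be the set of 1-Lipschitz vectors $\boldsymbol\lambda$ with $\lambda_j\ge\lambda_i$. Every alternative in (1) lies in some $\mathcal C_j$ with $j\ne i$. Conversely, every $\boldsymbol\lambda\in\mathcal C_j$ is a limit of alternatives: multiply it by a factor slightly below one, then perturb it so that its coordinates are distinct and $\lambda_j>\lambda_i$. So the infimum in (1) may be taken over $\bigcup_{j\ne i}\mathcal C_j$.

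If $\boldsymbol\lambda\in\mathcal C_j$ and $\theta=\lambda_j$, then $\lambda_k\in I_k(j,\theta)$ for all $k$, so $|\mu_k-\lambda_k|\ge m_k(j,\theta)$. Conversely, for any $\theta$, the vector

$$\lambda_k=\min\big\{\max\{\theta-\|k-j\|,\mu_k\},\ \theta+\|k-i\|\big\}$$

is 1-Lipschitz, satisfies $\lambda_j\ge\theta\ge\lambda_i$, and has $|\mu_k-\lambda_k|=m_k(j,\theta)$. The first claim follows by homogeneity.

For $\theta=(\mu_i+\mu_j)/2$, the Lipschitz property gives $m_k(j,\theta)\le(\mu_i-\mu_j)/2$ for all $k$. This proves the second claim. ∎

## B Proof of the Lower Bound

Put $\eta=\sqrt{8/T}\le1/32$.

### B.1 Two arms

Take two arms at distance one whose means differ by $\eta$. Proposition 1, with $N=(4/\eta^2,4/\eta^2)$ for the upper bound, gives $T^\star=T$. Hence $\mathbb E[\tau]\ge T\,\mathrm{kl}(\delta,1-\delta)\ge TL/2$. This proves Theorem 1 whenever $TL$ is at least a constant multiple of the other term.

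### B.2 Two facing patches

By John's theorem [4], there is a Euclidean norm $|\cdot|$ with $\|v\|\le|v|\le\sqrt d\,\|v\|$ for all $v$, and a vector $e$ with $\|e\|=|e|=1$. Let $E=e^\perp$. A hyperplane supporting the unit ball of $\|\cdot\|$ at $e$ also supports the Euclidean ball, so it is $e+E$. Thus $\|xe+v\|\ge|x|$ for $x\in\mathbb R$ and $v\in E$. For the sup norm, we take the standard Euclidean norm and a coordinate vector $e$.

The convex function $\varphi(v)=\|e/4+v\|-1/4$ on $E$ satisfies $0\le\varphi(v)\le2|v|^2$. Its oscillation on the ball $|v|\le2r$ is at most $8r^2$. By convexity,

$$\varphi\text{ is }8r\text{-Lipschitz for }|\cdot|\text{ on the ball }|v|\le r.\tag{3}$$

Let $0<t\le s\le s_0:=1/(16\sqrt d)$. Choose sets

$$P\subset\{e/4+v:\ v\in E,\ |v|\le s\},\qquad R\subset\{v\in E:\ |v|\le t\}$$

that are maximal among those whose pairwise $\|\cdot\|$-distances are at least $11\eta$. Volume comparison gives

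$$\#P\ge c(s/\eta)^{d-1},\qquad\#R\ge c(t/\eta)^{d-1},\qquad\#P+\#R\le C\eta^{-(d-1)}.$$

The arms are $P$, $R$ and $i=-e/4$. This set has diameter at most one. We will choose $s$ and $t$ so that

$$\big|\,\|p-j\|-\|p\|\,\big|\le\eta\qquad\text{for all }p\in P,\ j\in R.\tag{4}$$

Define $\boldsymbol\mu^0$ by

$$\mu_i^0=0,\qquad\mu_j^0=-4\eta\quad(j\in R),\qquad\mu_p^0=-\|p\|+3\eta\quad(p\in P).$$

Obtain $\boldsymbol\mu^j$ from $\boldsymbol\mu^0$ by raising arm $j\in R$ by $5\eta$. Obtain $\boldsymbol\mu^p$ by lowering arm $p\in P$ by $5\eta$. Each of these vectors satisfies the strict Lipschitz constraints:

- Within $R$, means differ by at most $5\eta<11\eta$.
- Within $P$, (3) gives $\big|\|p\|-\|p'\|\big|\le\|p-p'\|/2$, and $5\eta<\|p-p'\|/2$.
- For $j\in R$ and $p\in P$, the difference $\mu_j-\mu_p$ is $\|p\|-7\eta$ or $\|p\|-2\eta$. It lies in $(0,\|p-j\|)$ by (4).
- Arm $i$ is at distance at least $1/4$ from $R$ and at least $1/2$ from $P$. The corresponding differences of means are at most $1/8$ and $3/8$.

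The unique best arm is $i$ under $\boldsymbol\mu^0$ and $\boldsymbol\mu^p$, and is $j$ under $\boldsymbol\mu^j$.

Consider $\boldsymbol\mu^p$. Every arm $l\ne i$ has $\|p-l\|\le\|p\|+\eta$, by (4) if $l\in R$ and because $2s\le1/4$ if $l\in P$. Hence $m_p(l,\theta)\ge\theta+\eta$, while $m_i(l,\theta)\ge-\theta$. It follows that $m_p^2+m_i^2\ge\eta^2/2$. Taking $N_i=N_p=4/\eta^2$ in Proposition 1 gives $T^\star(\boldsymbol\mu^p)\le T$.

### B.3 Change of measure

We use [13, Lemma 1]. If $\sigma$ is a bounded stopping time, $n_k(\sigma)$ counts the pulls of arm $k$ up to $\sigma$, and $\mathcal E$ is determined by time $\sigma$, then

$$\sum_k\mathbb E_{\boldsymbol\mu}[n_k(\sigma)]\frac{(\mu_k-\lambda_k)^2}{2}\ge\mathrm{kl}\big(\mathbb P_{\boldsymbol\mu}(\mathcal E),\mathbb P_{\boldsymbol\lambda}(\mathcal E)\big).\tag{5}$$

Note that $(5\eta)^2/2=100/T$. Let

$$n=\Big\lfloor\frac T{800}\min\{L\cdot\#R,\ \#P\}\Big\rfloor,\qquad\sigma=\min\{\tau,n\}.$$

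Let $\mathcal E$ be the event that the strategy stops by time $n$ and outputs $i$. Some $j\in R$ has $\mathbb E_{\boldsymbol\mu^0}[n_j(\sigma)]\le n/\#R$. For $(\boldsymbol\mu^0,\boldsymbol\mu^j)$, the left side of (5) is then at most $L/8$. Since $\mathbb P_{\boldsymbol\mu^j}(\mathcal E)\le\delta$ and $\mathrm{kl}(1/2,\delta)\ge\frac12\log\frac1{4\delta}\ge L/4$, we get $\mathbb P_{\boldsymbol\mu^0}(\mathcal E)<1/2$. Therefore $\mathbb P_{\boldsymbol\mu^0}(\tau>n)\ge1/2-\delta\ge7/16$.

Similarly, some $p\in P$ has $\mathbb E_{\boldsymbol\mu^0}[n_p(\sigma)]\le n/\#P$. For $(\boldsymbol\mu^0,\boldsymbol\mu^p)$, the left side of (5) is at most $1/8$. Pinsker's inequality gives $\mathbb P_{\boldsymbol\mu^p}(\tau>n)\ge7/16-1/4$. Thus

$$\mathbb E_{\boldsymbol\mu^p}[\tau]\ge\tfrac3{16}(n+1)\ge c\,T\min\{L\cdot\#R,\ \#P\}.\tag{6}$$

### B.4 Choice of the radii

For the sup norm, take $s=t=s_0$. Then $\|p-j\|=\|p\|=1/4$, so (4) holds, and (6) is at least $cT^{(d+1)/2}$.

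For a general norm, take

$$s=\tfrac14\sqrt\eta\,L^{1/(2d-2)},\qquad t=\tfrac14\sqrt\eta\,L^{-1/(2d-2)}.$$

If $s>s_0$, then $\sqrt L\ge cT^{(d-1)/4}$ and B.1 suffices. Otherwise, (3) with $r=2s$ bounds the left side of (4) by $16st=\eta$. Both $\#P$ and $L\cdot\#R$ are at least $cT^{(d-1)/4}\sqrt L$, so (6) is at least $cT^{(d+3)/4}\sqrt L$.

In each case, we use whichever of the arm sets of B.1 and B.2 gives the larger bound. This proves Theorem 1. ∎

## C Proof of Proposition 2

### C.1 The test

Let $(i,N)$ be a certificate, with nonempty box $B$. For $j\in Y\setminus\{i\}$, define the convex set

$$D_j=\{\boldsymbol\lambda\in\mathbb R^Y:\ \text{for some }\theta,\ \mathrm{dist}(\lambda_k,I_k(j,\theta))\le\eta_0\text{ for all }k\in Y\}.$$

Suppose that $\boldsymbol\mu\in\Lambda$ has best arm $l\ne i$. Some $j\in Y$ is within $\eta_0$ of $l$, and $j\ne i$ by the definition of a certificate. Taking $\theta=\mu_l$ shows that $\boldsymbol\mu|_Y\in D_j$.

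By (2), the sets $B$ and $D_j$ are at $\|\cdot\|_N$-distance at least $\sqrt2$. By the separation theorem, there is a form $\psi_j(\boldsymbol\lambda)=\sum_kN_kb_k\lambda_k$ with $\|b\|_N=1$ and $\inf_B\psi_j\ge\sup_{D_j}\psi_j+\sqrt2$.

Given $\delta',\pi\in(0,1)$, let $z=\sqrt{\log(1/\delta')}$ and $z'=\sqrt{\log(\#Y/\pi)}$. Pull each arm $k$ afresh $\lceil(z+z')^2N_k\rceil$ times. Accept if the empirical means satisfy

$$\psi_j(\hat{\boldsymbol\mu})\ge\sup_{D_j}\psi_j+\frac{\sqrt2\,z}{z+z'}\qquad\text{for all }j\in Y\setminus\{i\}.$$

Each $\psi_j(\hat{\boldsymbol\mu})$ is Gaussian with mean $\psi_j(\boldsymbol\mu)$ and variance at most $(z+z')^{-2}$. If $i$ is not the best arm, the test accepts with probability at most $e^{-z^2}=\delta'$, whether or not the answers were accurate. If $\boldsymbol\mu|_Y\in B$, it rejects with probability at most $\#Y\,e^{-z'^2}=\pi$.

### C.2 The stages

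Stage $r\ge1$ uses

$$T_r=8(1+\gamma)^r,\qquad\delta_r=\frac{\delta}{r(r+1)},\qquad\pi_r=\gamma^2T_r^{-a-2}.$$

It runs the procedure from scratch with guess $T_r$. A query of precision $\xi$ is answered by the mean of $\lceil2\xi^{-2}\log(2Q(T_r)/\pi_r)\rceil$ fresh samples. The stage is abandoned if the cost would exceed $Q(T_r)$, if the box becomes empty, or if the procedure gives no certificate of the stated mass and support. Otherwise the test is run with $(\delta_r,\pi_r)$.

The probability of a wrong output is at most $\sum_r\delta_r=\delta$. A stage makes at most $Q(T_r)$ queries, so all its answers are accurate with probability at least $1-\pi_r$.

We have $r\le2\gamma^{-1}\log T_r$ and $(z+z')^2\le(1+\gamma)z^2+(1+1/\gamma)z'^2$. Hence the queries and the test of stage $r$ use at most

$$x_r=CQ(T_r)\log\frac{T_r}\gamma\qquad\text{and}\qquad y_r=(1+\gamma)V(T_r)L+\frac C\gamma V(T_r)\log\frac{T_r}\gamma+Q(T_r)$$

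samples, respectively.

Let $r_\star$ be the first stage with $T_r\ge T^\star(\boldsymbol\mu)$, so that $T_{r_\star}\le T'$. Let $F_r$ be the event that stage $r$ is reached and has an inaccurate answer or a rejecting test. Then $\mathbb P(F_r)\le2\pi_r$. For $r\ge r_\star$, stage $r+1$ is reached only on $F_r$. Therefore

$$\tau\le r_\star x_{r_\star}+y_{r_\star}+\sum_{r\ge1}\mathbb 1_{F_r}\,(y_r+x_{r+1}+y_{r+1}).$$

The growth assumptions give $x_r+y_r\le T_r^{a+1}(x_{r_\star}+y_{r_\star})$ for all $r$. So the last sum has expectation at most

$$C\gamma^2\sum_rT_r^{-1}\,(x_{r_\star}+y_{r_\star})\le C\gamma\,(x_{r_\star}+y_{r_\star}).$$

This proves the stated bound. In particular, $\tau<\infty$ almost surely. ∎

## D Finding the Best Arm

In Appendices D–F we assume that $T\ge T^\star(\boldsymbol\mu)$ and that all answers are accurate. Write $i^\star=i^\star(\boldsymbol\mu)$, $\mu^\star=\mu_{i^\star}$, and

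$$u_k(j,\theta)=(\theta-\|k-j\|-\mu_k)_+.$$

**Lemma 1.** *No other arm is within $\eta_0$ of $i^\star$, so $i^\star\in Y$. Some $N^\circ\in\mathbb R_+^Y$ of mass at most $T$ satisfies $\|m(j,\theta)\|_{N^\circ}\ge\sqrt2-2\gamma$ for all $j\ne i^\star$ and all $\theta$.*

*Proof.* Proposition 1 gives $\|i^\star-j\|>\sqrt{8/T}>\eta_0$. Take an optimal $N$ in Proposition 1, and move the mass of each arm to a point of $Y$ within $\eta_0$ of it. The map $k\mapsto m_k(j,\theta)$ is 2-Lipschitz. By the triangle inequality, $\|m(j,\theta)\|_N$ drops by at most $2\eta_0\sqrt T=2\gamma$. ∎

A stage begins with one query of precision $1$, with answer $v_0$. All means then lie in $(v_0-2,v_0+2)$, and all bounds $\underline\mu_k,\overline\mu_k$ lie in $[v_0-2,v_0+2]$. Let $\Theta$ be a grid of this interval with $O(1/\eta_0)$ points and steps at most $\eta_0$, containing both endpoints.

A *halving routine* takes a nonempty set $R\subset Y$ and a level $\theta\le v_0+2$. It returns a set $R'\subset R$ that contains every $j\in R$ with $\mu_j>\theta$ and satisfies

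$$\sum_{j\in R'}u_k(j,\theta)^2\le\frac{\#R}{4T}\qquad\text{for all }k\in Y.\tag{7}$$

Appendices E and F each supply such a routine. Let $R(\theta)$ be the result of applying it $\lceil\log_2\#Y\rceil+1$ times, starting from $Y$ and stopping early if the set becomes empty.

**Lemma 2.** *If $\theta\ge\mu^\star-5\eta_0$, then $R(\theta)\subset\{i^\star\}$. The learner can find $i^\star$ with $\tilde O(1)$ calls to a halving routine.*

*Proof.* For $j\ne i^\star$, we have $m_k(j,\mu^\star)=u_k(j,\mu^\star)\le u_k(j,\theta)+5\eta_0$. Lemma 1 gives $\|u(j,\theta)\|_{N^\circ}\ge\sqrt2-7\gamma\ge1$. Sum the squares over $j\in R'\setminus\{i^\star\}$ and apply (7). This gives $\#(R'\setminus\{i^\star\})\le\#R/4$, so each call at least halves the number of arms other than $i^\star$. The first claim follows.

If $\theta<\mu^\star$, then $i^\star\in R(\theta)$. In particular $R(v_0-2)\ne\emptyset$. Binary search finds consecutive grid points $\theta<\theta'$ such that $R(\theta)\ne\emptyset$ and either $R(\theta')=\emptyset$ or $\theta'=v_0+2$. In both cases $\theta'\ge\mu^\star$. Hence $\theta\ge\mu^\star-\eta_0$ and $R(\theta)=\{i^\star\}$. ∎

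## E Sample Complexity for an Arbitrary Norm

### E.1 Learning which arms are informative

**Lemma 3.** *Given $j\in Y$, $\theta\in\mathbb R$ and $\xi\le1$, a procedure $\mathrm{Scan}(j,\theta,\xi)$ of cost at most $C\xi^{-(d+1)}\log(2\#Y)$ ensures that, for all $k\in Y$,*

$$\mu_k\le\theta-\|k-j\|\quad\Longrightarrow\quad\overline\mu_k\le\theta-\|k-j\|+4\xi.$$

*Proof.* Partition the unit sphere into at most $C\xi^{-(d-1)}$ sets of diameter at most $\xi$. Group the arms $k\in Y\setminus\{j\}$ according to the set containing $(k-j)/\|k-j\|$, and let $j$ form its own group. Sort each group by $r_k=\|k-j\|\le1$. If $k$ precedes or equals $k'$ in a group, then

$$\|k-k'\|\le r_{k'}-r_k+\xi,\qquad\text{so}\qquad\mu_k+r_k\le\mu_{k'}+r_{k'}+\xi.\tag{8}$$

All queries have precision $\xi$. Call a queried arm $k$ *low* if its answer satisfies $v+r_k\le\theta+2\xi$. In each group, binary search finds a cut whose left neighbor, if there is one, is low, and whose right neighbor, if there is one, is not low.

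The right neighbor $k'$ has $\mu_{k'}+r_{k'}>\theta+\xi$. By (8), every arm $k$ to the right of the cut has $\mu_k+r_k>\theta$. For $k$ to the left of the cut, let $k'$ be the left neighbor and $v$ its answer. Then

$$\overline\mu_k+r_k\le v+\xi+\|k-k'\|+r_k\le v+r_{k'}+2\xi\le\theta+4\xi.\qquad∎$$

For a pair $\alpha=(j,\theta)$, write $x_k(\alpha)=\theta-\|k-j\|$ and $\underline u_k(\alpha)=(x_k(\alpha)-\overline\mu_k)_+$.

**Lemma 4.** *Let $w$ be a finitely supported distribution on pairs $\alpha\in Y\times\mathbb R$ that satisfy $u_k(\alpha)\le4$ for all $k$. At cost $\tilde O(T^{(d+1)/2})$, the learner can ensure that*

$$\sum_\alpha w_\alpha\,u_k(\alpha)^2\,\mathbb 1\{\underline u_k(\alpha)<(1-\gamma)u_k(\alpha)\}\le\frac\gamma T\qquad\text{for all }k\in Y.$$

*Proof.* Consider the scales $\eta\in\{4,2,1,\dots\}$ with $\eta\ge\sqrt{\gamma/(2T)}$, and let $S$ be their number. At scale $\eta$, put $q=\gamma/(2ST\eta^2)$ and $\xi=\gamma\eta/10$. For $k\in Y$ and $z\in\mathbb Z$, call the set

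$$H(k,z)=\{\alpha:\ z\eta\le x_k(\alpha)<(z+2)\eta\}$$

*heavy* if its weight is at least $q$. These sets are known to the learner, and at most $2\#Y/q$ of them are heavy. If none is heavy, skip the scale.

Otherwise, $Cq^{-1}\log(2\#Y/q)$ independent draws from $w$ meet all heavy sets with positive probability. Fix such a hitting set. For each of its pairs $(j,\theta)$, run $\mathrm{Scan}(j,\theta+l\xi,\xi)$ for all integers $l$ with $|l|\xi\le3\eta$. The cost of the scale is

$$\tilde O\big(T\eta^2\cdot\eta^{-(d+1)}\big)=\tilde O\big(T^{(d+1)/2}\big).$$

Now fix $k$. Pairs with $u_k(\alpha)<\sqrt{\gamma/(2T)}$ contribute at most $\gamma/(2T)$ to the sum. Every other pair has $u_k(\alpha)\in(\eta/2,\eta]$ for one of the scales, and then lies in $H=H(k,\lfloor\mu_k/\eta\rfloor)$.

If $H$ is not heavy, the pairs of this scale contribute at most $q\eta^2=\gamma/(2ST)$.

If $H$ is heavy, the hitting set contains a pair $\alpha_0$ with $|x_k(\alpha_0)-\mu_k|\le2\eta$. For some $l$ in the range used, $\mu_k\le x_k(\alpha_0)+l\xi\le\mu_k+\xi$. Lemma 3 gives $\overline\mu_k\le\mu_k+5\xi=\mu_k+\gamma\eta/2$. So the pairs of this scale have $\underline u_k\ge(1-\gamma)u_k$ and contribute nothing. Summing over the scales completes the proof. ∎

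Lemma 4 yields a halving routine. Take $w$ uniform on $R\times\{\theta\}$, and return $R'=\{j\in R:\overline\mu_j>\theta\}$. Since $\overline\mu$ is 1-Lipschitz, $\underline u_k(j,\theta)=0$ for all $j\in R'$ and all $k$. Hence (7) holds. By Lemma 2, the learner finds $i=i^\star$ at cost $\tilde O(T^{(d+1)/2})$.

### E.2 Proof of Theorem 2

Let $\mathcal A=(Y\setminus\{i\})\times\Theta$, and let $w$ be a distribution on $\mathcal A$. For $\alpha=(j,\theta)$,

$$m_k(\alpha)=\max\big\{u_k(\alpha),\ (\mu_k-\theta-\|k-i\|)_+\big\},$$

$$\underline m_k(\alpha)=\max\big\{\underline u_k(\alpha),\ (\underline\mu_k-\theta-\|k-i\|)_+\big\}.$$

The second terms are the quantities $u_k$ and $\underline u_k$ for the vector $-\boldsymbol\mu$ and the pair $(i,-\theta)$. Lemma 4 uses only the Lipschitz property of the means, so it also applies to $-\boldsymbol\mu$. Applying it to both terms ensures that

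$$\sum_\alpha w_\alpha\,m_k(\alpha)^2\,\mathbb 1\{\underline m_k(\alpha)<(1-\gamma)m_k(\alpha)\}\le\frac{2\gamma}T\qquad\text{for all }k\in Y.\tag{9}$$

Define

$$G_\alpha(N)=\min\big\{1,\tfrac12\|\underline m(\alpha)\|_N^2\big\},\qquad b_\alpha=\sum_kN_k^\circ\,m_k(\alpha)^2\,\mathbb 1\{\underline m_k(\alpha)<(1-\gamma)m_k(\alpha)\}.$$

Lemma 1 gives $\frac12\|m(\alpha)\|_{N^\circ}^2\ge1-3\gamma$, so $G_\alpha(N^\circ)\ge(1-\gamma)^2(1-3\gamma-b_\alpha/2)$. By (9), $\sum_\alpha w_\alpha b_\alpha\le2\gamma$. Therefore

$$\sum_\alpha w_\alpha G_\alpha(N^\circ)\ge1-6\gamma.\tag{10}$$

The learner runs $n=\lceil2\gamma^{-2}\log\#\mathcal A\rceil$ rounds. In round $t$ she does the following:

1. She sets $w^t_\alpha\propto\exp(-\gamma\sum_{s<t}G^s_\alpha)$ and enforces (9) for $w^t$.
2. She chooses $N^t$ of mass at most $T$ that maximizes $\sum_\alpha w^t_\alpha G_\alpha(N)$ under her current bounds.
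3. She records $G^t_\alpha=G_\alpha(N^t)\in[0,1]$.

The exponential weights bound [6, Theorem 2.2] states that

$$\sum_t\sum_\alpha w^t_\alpha G^t_\alpha\le\min_\alpha\sum_tG^t_\alpha+\frac{\log\#\mathcal A}\gamma+\frac{\gamma n}8.$$

Together with (10), this gives $\frac1n\sum_tG^t_\alpha\ge1-7\gamma$ for every $\alpha\in\mathcal A$. Further queries can only increase $\underline m$. With the final bounds and $\bar N=\frac1n\sum_tN^t$, we therefore have

$$\|\underline m(\alpha)\|_{\bar N}\ge\sqrt2\,(1-7\gamma)\qquad\text{for all }\alpha\in\mathcal A.$$

Each $\underline m_k(j,\theta)$ is 1-Lipschitz in $\theta$, and does not decrease as $\theta$ moves away from $[v_0-2,v_0+2]$. So for all $j\in Y\setminus\{i\}$ and all real $\theta$,

$$\|(\underline m(j,\theta)-\eta_0)_+\|_{\bar N}\ge\sqrt2\,(1-7\gamma)-2\eta_0\sqrt T\ge\sqrt2\,(1-9\gamma).$$

Thus $(i,\bar N/(1-9\gamma)^2)$ is a certificate. Its support has size at most $\#Y=\tilde O(T^{d/2})$.

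Apply Proposition 2 with $V(T)=T/(1-9\gamma)^2$ and $Q(T)=CT^{(d+1)/2}(\gamma^{-1}\log T)^C$. Replacing $\gamma$ by $\gamma/C$ for a large enough $C$ proves Theorem 2. ∎

## F Sample Complexity for the Euclidean Norm

In this appendix, $\|\cdot\|$ is the Euclidean norm.

### F.1 Counting nearly empty balls

The next lemma bounds the number of balls that contain many points of a spread-out set, all close to the boundary, when no ball is nearly contained in another.

**Lemma 5.** *Let $0<\sigma\le\varepsilon\le4$ and $m,M>0$. Let $R\subset\mathbb R^d$ be finite and nonempty, with at most $m$ points in any ball of radius $\varepsilon$. Let $P\subset\mathbb R^d$ be finite, with radii $r_p\in[0,1]$ such that:*

*(i) $r_p\le\mathrm{dist}(p,R)+\varepsilon$;*

*(ii) at least $M$ points of $R$ are within distance $r_p$ of $p$;*

*(iii) $\|p-p'\|\ge|r_p-r_{p'}|+\sigma$ for $p\ne p'$.*

*Then $\#P\le C\varepsilon\sigma^{-d}\,m\,\#R/M^2$.*

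*Proof.* **Step 1: a weight that is flat near both sets.** Write $B(x,r)$ for the open ball. Define

$$g(x)=\max\Big\{0,\ \max_{p\in P}\big[r_p-3\varepsilon-(\|x-p\|-\sigma/2)_+\big]\Big\}.$$

This function is bounded and 1-Lipschitz. On $B(p,\sigma/2)$, condition (iii) bounds the term of any $p'\ne p$ by

$$r_{p'}-3\varepsilon-\|p-p'\|+\sigma\le r_p-3\varepsilon.$$

So $g=(r_p-3\varepsilon)_+$ on this ball. If $j\in R$ and $x\in B(j,\varepsilon)$, then (i) gives $\|x-p\|\ge r_p-2\varepsilon$ for all $p$, so $g(x)=0$. Thus $\nabla g=0$ on the union $Z$ of all these balls.

**Step 2: the energy estimate.** Let $f=\sum_{j\in R}\mathbb 1_{B(j,\varepsilon)}$. Then

$$\|f\|_{L^2}^2\le\|f\|_{L^\infty}\|f\|_{L^1}\le C\,m\,\#R\,\varepsilon^d.$$

Let $v\in H^2(\mathbb R^d)$ solve $v-\varepsilon^2\Delta v=f$, and put $w=e^{g/\varepsilon}v$. Almost everywhere,

$$\varepsilon^2\,\nabla v\cdot\nabla(e^{2g/\varepsilon}v)=\varepsilon^2\|\nabla w\|^2-\|\nabla g\|^2w^2.$$

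Testing the equation against $e^{2g/\varepsilon}v\in H^1(\mathbb R^d)$ gives Agmon's identity

$$\int\varepsilon^2\|\nabla w\|^2+(1-\|\nabla g\|^2)\,w^2=\int fe^{g/\varepsilon}w=\int fw.$$

The last equality holds because $g=0$ wherever $f\ne0$. The integrand on the left is nonnegative everywhere and is at least $w^2$ on $Z$. Since $f$ vanishes outside $Z$, the Cauchy–Schwarz inequality yields

$$\int_Zw^2\le\|f\|_{L^2}^2\le C\,m\,\#R\,\varepsilon^d.\tag{11}$$

**Step 3: $w$ is large near $P$.** We have $v=\Gamma*f$, where

$$\Gamma(x)=\int_0^\infty(4\pi\varepsilon^2t)^{-d/2}\exp\Big(-t-\frac{\|x\|^2}{4\varepsilon^2t}\Big)\,dt.$$

The function $\Gamma$ is positive and radially decreasing. For $y\ge1$, write $t+y^2/(4t)=y+(t-y/2)^2/t$, and restrict the integral to $t\in[y/2,\,y/2+\sqrt y]$. This shows that

$$\Gamma(x)\ge c\,\varepsilon^{-d}y^{-(d-1)/2}e^{-y}\qquad\text{whenever }\|x\|\le\varepsilon y.$$

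Fix $p\in P$ and take $y=r_p/\varepsilon+2\le9/\varepsilon$. If $x\in B(p,\sigma/2)$, then by (ii) at least $M$ of the balls $B(j,\varepsilon)$ lie within distance $\varepsilon y$ of $x$. Hence $v(x)\ge cM\varepsilon^{(d-1)/2}e^{-r_p/\varepsilon}$. Since $g(x)\ge r_p-3\varepsilon$, we get $w(x)\ge cM\varepsilon^{(d-1)/2}$.

The balls $B(p,\sigma/2)$ are disjoint. So (11) gives $\#P\,\sigma^dM^2\varepsilon^{d-1}\le C\,m\,\#R\,\varepsilon^d$. ∎

### F.2 A halving routine

Fix $\gamma=1/100$ and a parameter $\rho\ge1$. The routine declares some of its queries *kept*. A kept query $(k,\xi,v)$ *removes* every arm $j$ with

$$v+2\xi+\|k-j\|\le\theta.\tag{12}$$

A removed arm has $\mu_j<\theta$. Arms that have not been removed are *survivors*.

**Lemma 6.** *There is a halving routine that returns the survivors of $R$. Its kept queries cost $\tilde O(\rho T)$, and its other queries cost $\tilde O(T^{(d+1)/2}/\rho)$.*

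*Proof.* Let $n=\#R$ and $h_k=\theta-\mu_k\le4$. Then $u_k(j,\theta)=(h_k-\|k-j\|)_+\le(h_j)_+$. The *scales* are the numbers in $\{4,2,1,\dots\}$ that are at least $\eta_1=1/\sqrt{8T}$. Let $S$ be their number.

**Step 1: crowded regions.** Process the scales $\varepsilon$ in decreasing order. We maintain a set $W$ on which $h_j\le\varepsilon$, starting from $W=R$. Put $m_\varepsilon=n/(\rho T\varepsilon^2)$.

While some $j\in W$ has at least $m_\varepsilon$ points of $W$ within distance $\varepsilon/16$, query $j$ with precision $\varepsilon/16$, keep the query, and take these points out of $W$. If such a point $j'$ is not removed, then $v+3\varepsilon/16>\theta$ and $\mu_{j'}\ge v-2\varepsilon/16$, so $h_{j'}\le\varepsilon/2$.

When the loop ends, let $R_\varepsilon$ be the set of points left in $W$. The surviving points that were taken out form the set $W$ for the next scale.

A scale uses at most $n/m_\varepsilon$ queries and so costs at most $256\rho T$. By a covering argument, any ball of radius $\varepsilon$ contains at most $Cm_\varepsilon$ points of $R_\varepsilon$. A survivor that lies in no $R_\varepsilon$ has $h_j<\eta_1$.

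**Step 2: arms that might remove many survivors.** Consider in turn each pair $(\varepsilon,\eta)$ such that $\varepsilon$ and $2\eta$ are scales, $2\eta\le\varepsilon$, and $R_\varepsilon\ne\emptyset$. Put $M=n/(32S^2T\eta^2)$.

For $k\in Y$, let $r(k)$ be the least radius of a closed ball around $k$ that contains at least $M$ current survivors of $R_\varepsilon$, or $\infty$ if there is none. We maintain a list $P$ of *failures*, initially empty, with recorded radii $r_p$. Call $k$ *eligible* if

$$r(k)\le\mathrm{dist}(k,R_\varepsilon)+\varepsilon\qquad\text{and}\qquad\|k-p\|\ge r(k)-r_p+\eta/4\quad\text{for all }p\in P.$$

While an eligible arm exists, choose one with the least $r(k)$ and query it with precision $\eta/4$.

- If $v+\eta/2+r(k)\le\theta$, keep the query. It removes at least $M$ survivors.
- Otherwise, add $k$ to $P$ with $r_k=r(k)$. In this case $h_k<r_k+3\eta/4$.

The radii $r(k)$ never decrease. So an ineligible arm stays ineligible, a failed arm is ineligible, and the loop ends.

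At that point, every $k\in Y$ has fewer than $M$ survivors $j\in R_\varepsilon$ with $u_k(j,\theta)>\eta$. Suppose otherwise. Then $r(k)<h_k-\eta$. The Lipschitz property gives $h_k\le\mathrm{dist}(k,R_\varepsilon)+\varepsilon$, and for every $p\in P$ it gives

$$\|k-p\|\ge h_k-h_p>r(k)-r_p+\eta/4.$$

So $k$ would still be eligible, a contradiction.

**Step 3: proof of (7).** Fix $k$. Survivors with $u_k(j,\theta)<\eta_1$ contribute at most $n/(8T)$. Any other survivor lies in some $R_\varepsilon$ and has $u_k(j,\theta)\in(\eta,2\eta]$ for a pair $(\varepsilon,\eta)$ treated in Step 2. There are at most $S^2$ pairs, and each contributes at most $4\eta^2M=n/(8S^2T)$. The total is at most $n/(4T)$.

**Step 4: cost of Step 2.** For one pair $(\varepsilon,\eta)$, at most $n/M$ queries are kept. They cost at most $512S^2T$.

An arm chosen later was already eligible when an earlier one was chosen, and its radius has not decreased since. So the recorded radii are nondecreasing in time. Eligibility then gives $\|p-p'\|\ge|r_p-r_{p'}|+\eta/4$ for distinct failures. The radii are at most one, since $X$ has diameter at most one.

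Lemma 5 therefore applies to $R_\varepsilon$ and $P$, with $\sigma=\eta/4$ and $m=Cm_\varepsilon$. The failures cost

$$\frac{16\,\#P}{\eta^2}\le\frac{C\varepsilon\,m_\varepsilon\,n}{\eta^{d+2}M^2}\le\frac{CS^4\,T\,\eta^{2-d}}{\rho\,\varepsilon}\le\frac{CS^4\,T^{(d+1)/2}}{\rho},$$

where the last step uses $\varepsilon\ge\eta\ge\eta_1/2$. ∎

### F.3 Proof of Theorem 3

Find $i=i^\star$ using Lemmas 2 and 6. Query $i$ with precision $\eta_0$, obtaining $v_1$, and put $\theta=v_1-4\eta_0$. Then $\mu^\star-5\eta_0\le\theta\le\mu^\star$. Compute $R(\theta)$. By Lemma 2, every $j\in Y\setminus\{i\}$ is removed by a kept query during this computation.

Build $N$ by placing mass $2\xi^{-2}$ at $k$ for each of these kept queries $(k,\xi,v)$, and mass $2\eta_0^{-2}$ at $i$. We check (2) for an arm $j$ removed by $(k,\xi,v)$ and a level $\theta'\in\mathbb R$.

- If $\theta'\ge\theta+\eta_0$, then (12) gives $\underline m_k(j,\theta')\ge\theta'-\|k-j\|-v-\xi\ge\xi+\eta_0$.
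- If $\theta'<\theta+\eta_0$, then $\underline m_i(j,\theta')\ge v_1-\eta_0-\theta'\ge2\eta_0$.

In either case, one coordinate contributes at least $2$ to the squared norm in (2). So $(i,N)$ is a certificate, and its support is no larger than the number of queries.

Choose $\rho=\max\{1,\ T^{(d-1)/4}/\sqrt L\}$. Proposition 2 applies with

$$V(T)=C(\log T)^C\,\rho T,\qquad Q(T)=C(\log T)^C\big(\rho T+T^{(d+1)/2}/\rho\big).$$

Since $L\ge1$, we have

$$\rho T\le\rho TL\le TL+T^{(d+3)/4}\sqrt L\qquad\text{and}\qquad T^{(d+1)/2}/\rho\le T^{(d+3)/4}\sqrt L.$$

This proves Theorem 3. ∎
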